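# Omitting a Few Matches Recovers the Benefit of Sequentiality in Statistical Sequence Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent low complexity test for statistical sequence matching sorts all pairs of sequences by a score and reports the first $K$, where $K$ is the number of matches. We ask how reliable the first $L\le K$ entries of this list are, and whether any test that reports $L$ pairs can do better. With $s=K-L+1$, the answer is governed by Gallager's list decoding function $G_s$ for the binary-input channel formed by two unmatched distributions. The sorted list guarantees the exponent $G_{s-2}$ without a threshold and without knowing $K$, and we find its exact exponent for large $s$. When both databases contain an unmatched sequence, no fixed-length test guarantees more than $G_s$, even with knowledge of $K$ and unlimited computation. The shift by two cannot be replaced by a smaller constant. For sequential tests, the best guarantee is the Rényi divergence $G_\infty$ for every $L$. Hence the benefit of sequentiality decays as $1/s$, with a constant that we compute, while low complexity and ignorance of $K$ together cost only $o(1/s)$. The achievability bound extends to continuous sequences.

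## I. Introduction

In statistical sequence matching, introduced by Unnikrishnan [1] as a model of de-anonymization, two databases contain i.i.d. sequences with unknown distributions. Two sequences from different databases are matched if they have the same distribution. Fixed-length tests were studied in [1], [2] and sequential tests in [3].

Zhou [4] recently proposed a very simple fixed-length test: score every pair of sequences and report the $K$ pairs with the smallest scores. The analysis in [4] points to three losses:

- the test has a smaller exponent than exhaustive search over matchings;
- it has a smaller exponent than its sequential version;
- if $K$ is unknown, a threshold is needed, and consistency depends on how that threshold compares with the unknown distributions.

Converse results are left open in [4].

These comparisons all require every match to be found. The test in [4], however, produces an ordered list, and the top of the list should be safer than its $K$-th entry. This matters in de-anonymization, where an adversary may be content to identify most users, or a single one. We therefore ask how the error exponent depends on the position in the list, and how much of the three losses is caused by the last few matches.

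### A. Main Contributions

We study tests that report $L$ pairs and err if any reported pair is unmatched. Let $s=K-L+1$.

We first analyze the test that reports the first $L$ entries of the list. An unmatched pair contributes a Gallager function of order $s-m$, where $m\in\{0,1,2\}$ counts its sequences that are matched elsewhere. The resulting exponent is exact once $s$ exceeds an explicit constant (Theorem 1). As $s$ grows, it approaches the sequential exponent of [4], which is at least the exponent of exhaustive search. A quantized version handles continuous sequences (Theorem 2).

We then prove worst-case converses for arbitrary tests. Fixed-length tests cannot guarantee more than order $s$ (Theorem 3). For any $\eta>0$ and large $s$, they cannot guarantee order $s-2+\eta$ for all pairs of distributions (Theorem 4). Sequential tests can guarantee order $\infty$ and no more (Theorem 5). These results determine the gap between the best fixed-length and sequential guarantees to first order in $1/s$ (Corollary 1).

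### B. Related Studies

The generalized Jensen–Shannon (GJS) score goes back to Gutman [5]. The benefit of sequentiality under a uniform bound on the expected stopping time was established for classification in [6], [7] and for complete matching in [3]. As observed in [1], exhaustive search can be implemented by minimum weight matching. Reporting fewer than $K$ matches is mentioned as future work in [2, Section II-A], and we know of no earlier result on it. Song and Fellouris [8] compared fixed-length and sequential procedures that tolerate several errors, in the different setting of multiple testing on independent streams.

Our exponent function comes from channel coding, where list size $s$ extends the range of Gallager's parameter to $[0,s]$; see [9, Problem 5.20]. Merhav [10] showed that ranking codewords by empirical mutual information attains the corresponding random coding exponent. Our achievability proof adapts this counting argument, with matched pairs in the role of competing codewords. The change of measure in Lemma 2 is also standard. The new elements are the connection to matching, the treatment of pairs that share a sequence, and the converse constructions.

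### C. Organization for Rest of the Paper

Section II defines the problem. Section III states the results for the ranking test and Section IV those for arbitrary tests. Sections V and VI contain the respective proofs, and Section VII concludes.

## II. Problem Formulation

### Notation

Logarithms are natural, $[n]=\{1,\dots,n\}$ and $(a)_+=\max\{a,0\}$. We write $D$ for KL divergence, $\mathrm{TV}$ for total variation distance and $\delta_a$ for the point mass at $a$. Two distributions are *singular* if their supports are disjoint. The alphabet $\mathcal X$ is finite except in Theorem 2. Given $\alpha,\beta>0$, put
$$\nu=\alpha+\beta,\qquad w=\alpha/\nu,\qquad \gamma=\alpha\beta/\nu .$$

### A. System Model

Fix $M_1\ge M_2\ge L\ge1$ with $M_1\geq 2$. At time $N$, the first database consists of sequences $X_1,\dots,X_{M_1}$ of length $\xi_N=\lceil\alpha N\rceil$. The second consists of $Y_1,\dots,Y_{M_2}$, of length $\chi_N=\lceil\beta N\rceil$. All sequences are independent, with $X_i$ i.i.d. from $P_i$ and $Y_j$ i.i.d. from $Q_j$. Distributions within a database are distinct.

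For a tuple $\Pi=(P^{M_1},Q^{M_2})$, let $\mathcal A=\{(i,j):P_i=Q_j\}$ and $K=|\mathcal A|$. We assume $K\ge L$ and set
$$s=K-L+1 .$$
Thus $s-1$ matches are omitted. For $(i,j)\notin\mathcal A$, let $m_{ij}\in\{0,1,2\}$ be the number of matched pairs that contain $X_i$ or $Y_j$.

### B. Performance Metric

A test $\Phi$ specifies, for each $N$, a stopping time $\tau$ and an output $\hat{\mathcal A}$ of $L$ distinct pairs. It may be randomized. Its mismatch exponent is
$$E(\Phi|\Pi)=\liminf_{N\to\infty}-\frac1N\log\mathbb P_\Pi\{\hat{\mathcal A}\not\subseteq\mathcal A\}.$$
For $L=K$, this is the criterion of [4]. A fixed-length test has $\tau=N$. A sequential test must satisfy $\sup_\Pi\mathsf E_\Pi[\tau]\le N$ for all large $N$, where the supremum is over tuples with $K$ matches.

No converse can hold at every single tuple, since a test with a constant output never errs on some tuples. We therefore compare tests by what they guarantee in terms of the hardest unmatched pair.

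Call $d$ a *divergence* if it assigns a value in $[0,\infty]$ to each pair of distributions on each finite alphabet, and does not increase when both distributions pass through the same channel.

**Definition 1.** Fix $(\alpha,\beta,M_1,M_2,K,L)$. A divergence $d$ is a *fixed-length guarantee* if, on every finite alphabet, some fixed-length test satisfies
$$E(\Phi|\Pi)\ge\min_{(i,j)\notin\mathcal A}d(P_i,Q_j)$$
for all tuples with $K$ matches. A *sequential guarantee* is defined in the same way. The tests may depend on $K$ and may have any complexity.

## III. Main Results for the Ranking Test

### A. Scoring and Exponent Functions

Define
$$C(\Omega,\Psi|P,Q)=\alpha D(\Omega\|P)+\beta D(\Psi\|Q),\qquad J(\Omega,\Psi)=\min_V C(\Omega,\Psi|V,V).$$
The minimizer is $V=w\Omega+(1-w)\Psi$, and $J$ is the GJS divergence. It takes its largest value $J_{\max}=-\alpha\log w-\beta\log(1-w)$ on singular pairs. For $\rho\ge0$, let
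$$G_\rho(P,Q)=\min_{\Omega,\Psi}\big\{C(\Omega,\Psi|P,Q)+\rho J(\Omega,\Psi)\big\},\tag{1}$$
$$G_\infty(P,Q)=\min_V C(V,V|P,Q)=-\nu\log\sum_xP(x)^wQ(x)^{1-w}.\tag{2}$$
When (2) is finite, its minimizer is $V^*\propto P^wQ^{1-w}$.

Consider the channel with two inputs, output distributions $P$ and $Q$, and input composition $(w,1-w)$. Then $J(P,Q)/\nu$ is its mutual information and $G_\rho(P,Q)/\nu$ is its constant-composition Gallager function. The best exponent given in [4] for its sequential test is
$$E_{\rm seq}(\Pi)=\min_{(i,j)\notin\mathcal A}G_\infty(P_i,Q_j).$$

The following properties are of a kind familiar from coding theory. We prove them in Section V-A for completeness.

**Lemma 1.** The function $G_\rho$ is concave and nondecreasing in $\rho$, and $G_\rho\le G_\infty$. For $\rho>0$, the following hold.

(a) $G_\rho$ and $G_\infty$ are divergences, and
$$G_\rho(P,Q)\ge\frac{2\gamma\rho}{1+\rho}\mathrm{TV}(P,Q)^2.\tag{3}$$

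(b) $G_\rho(P,Q)=\sup_{u\in\mathbb R}\{-\nu\log Z_\rho(u)\}$, where
$$Z_\rho(u)=\sum_x\Big(we^{(1-w)u}P(x)^{\frac1{1+\rho}}+(1-w)e^{-wu}Q(x)^{\frac1{1+\rho}}\Big)^{1+\rho}.\tag{4}$$
If $|\log(P/Q)|\le b$ everywhere, the supremum is attained with $|u|\le b/(1+\rho)$.

(c) Suppose $P$ and $Q$ have full support. Put $\ell=\log(P/Q)$, $\Delta=\max\ell-\min\ell$ and $\sigma^2=\mathrm{Var}_{V^*}(\ell)$. Then
$$G_\infty-G_\rho\le\frac{\gamma\Delta^2}{8(1+\rho)},\qquad\lim_{\rho\to\infty}\rho\,(G_\infty-G_\rho)=\frac{\gamma\sigma^2}{2}.\tag{5}$$

### B. Test Design and Asymptotic Intuition

The ranking test $\Phi_L$ is [4, Algorithm 1] with its list cut at position $L$. We use the weights $(\alpha,\beta)$ in the score, which agree with those of [4] when $\alpha N$ and $\beta N$ are integers.

> **Ranking test $\Phi_L$.**
> 1. For every $(i,j)$, compute $S_{ij}=J(\hat T_{X_i},\hat T_{Y_j})$, where $\hat T$ denotes the type.
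> 2. Report the $L$ pairs with the smallest scores, breaking ties arbitrarily.

Given the types, the test takes $O(M_1M_2|\mathcal X|)$ operations. It uses neither $K$ nor a threshold.

An unmatched pair with score $\lambda$ is reported only if $s$ matched pairs have scores at least $\lambda$. Raising the score of one matched pair to $\lambda$ costs about $\lambda$ in the exponent, which suggests (1) with $\rho=s$. However, the deviation that brings $X_i$ and $Y_j$ together also moves them away from their own partners. Up to $m_{ij}$ of the $s$ scores are therefore raised at no further cost.

### C. Theoretical Benchmarks and Discussions

**Theorem 1.** For every tuple with $K\ge L$,
$$E(\Phi_L|\Pi)\ge\min_{(i,j)\notin\mathcal A}\max\Big\{G_{(s-m_{ij})_+}(P_i,Q_j),\ \tfrac12G_s(P_i,Q_j)\Big\}>0.\tag{6}$$
Suppose also that every generating distribution gives every symbol probability at least $p>0$, and put $q=p\min\{w,1-w\}$. If $s\ge1+q^{-2}$, then
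$$E(\Phi_L|\Pi)=\min_{(i,j)\notin\mathcal A}G_{s-m_{ij}}(P_i,Q_j).\tag{7}$$

Section V-B contains the proof. The condition for (7) does not depend on the database sizes or on how close the distributions are to each other.

By (6), a positive lower bound on the number of matches is enough for exponential consistency under all tuples. For $s\ge3$ and full supports, (5) and (6) give
$$E(\Phi_L|\Pi)\ge E_{\rm seq}(\Pi)-\frac{\gamma\Delta_{\max}^2}{8(K-L)},\tag{8}$$
where $\Delta_{\max}$ is the largest $\Delta$ over unmatched pairs. The loss is controlled by the number of omitted matches, however small a fraction of $K$ they form. For Bernoulli parameters near $1/2$, we have $G_\infty\approx2\gamma\,\mathrm{TV}^2$. By (3), omitting ten matches then secures about $90\%$ of $E_{\rm seq}$ or more.

The benchmark $E_{\rm seq}$ is at least the exhaustive search exponent in [3, Theorem 2], which is the least cost of making a wrong matching score no worse than $\mathcal A$. To see this, fix an unmatched pair with finite $G_\infty$ and minimizer $V^*$.

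- If $m_{ij}\le1$, move the types of $X_i$ and $Y_j$ to $V^*$. Exchange $(i,j)$ for the adjacent match, or for any match if $m_{ij}=0$.
- If $m_{ij}=2$, consider the two adjacent matches, and move to $V^*$ their two sequences in the database with the smaller of $\alpha,\beta$. Swapping partners then gives a tie.

In both cases the cost is at most $G_\infty(P_i,Q_j)$.

*Remark.* Shared sequences matter even for $L=K$. The discrete exponent stated in [4, Theorem 1] is at least $\min_{(i,j)\notin\mathcal A}G_1(P_i,Q_j)$. Its derivation treats the four sequences involved as independent, and the bound can fail when $m_{ij}>0$. Take $\alpha=\beta=1$, $M_1=2$, $M_2=K=1$, $P_1=Q_1=\mathrm{Bern}(\frac12)$ and $P_2=\mathrm{Bern}(\frac12+\delta)$. For small $\delta$, types of $(X_1,Y_1,X_2)$ with parameters near $(\frac12-\frac\delta5,\frac12+\frac\delta3,\frac12+\frac{5\delta}6)$ cause an error. Their cost is $(\frac{161}{450}+o(1))\delta^2$, whereas $G_1\ge\delta^2/2$ by (3).

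We next consider $\mathcal X=\mathbb R$. Define $G_\rho$ by Lemma 1(b), with the sum in (4) replaced by an integral of densities, and put $G_0=0$. Let $k=\lfloor\frac12\log_2N\rfloor$. Quantize the observations using the dyadic intervals of length $2^{-k}$ in $[-k,k)$ and one further cell for the rest of the line.

**Theorem 2.** For arbitrary generating distributions on $\mathbb R$ with $K\ge L$, the ranking test applied to the quantized sequences satisfies (6). Inequality (3) also remains valid.

Section V-C contains the proof. For comparison, [4] uses the maximum mean discrepancy (MMD) with a kernel valued in $[0,\Theta]$. Its sequential bound for a pair is $\min\{\alpha,\beta\}\mathrm{MMD}^4/(64\Theta^2)$, and its fixed-length bound is half of that. Since $\mathrm{MMD}^2\le2\Theta\,\mathrm{TV}^2$, the sequential bound is at most $\min\{\alpha,\beta\}\mathrm{TV}^4/16$. By (3), the corresponding term of (6) is at least $\min\{\alpha,\beta\}\mathrm{TV}^2/4$, even when no match is omitted.

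## IV. Main Results for Arbitrary Tests

### A. Fixed-Length Tests

Theorem 1 shows that $G_{s-2}$ is a fixed-length guarantee for $s\ge3$. The next result limits what any other test can add.

**Theorem 3.** Let $L\le K<M_2$.

(i) For any distinct $P,Q$ on a finite alphabet, there are tuples $\Pi_1,\dots,\Pi_{s+1}$ on a larger alphabet, each with $K$ matches, with the following properties. In each tuple, one unmatched pair is a relabeled copy of $(P,Q)$ and all other unmatched pairs are singular. Moreover,
$$\max_{\Phi\text{ fixed-length}}\ \min_kE(\Phi|\Pi_k)=\min_kE(\Phi_L|\Pi_k)=G_s(P,Q).$$
Consequently, every fixed-length guarantee satisfies $d(P,Q)\le G_s(P,Q)$.

(ii) On the binary alphabet, for every $\eta>0$ and every fixed-length test $\Phi$, some full-support tuple with $K$ matches satisfies
$$E(\Phi|\Pi)\le(1+\eta)\min\Big\{E(\Phi_L|\Pi),\ \frac{s}{s+1}E_{\rm seq}(\Pi)\Big\}.$$

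Section VI-B contains the proof. In (i), the ranking test is exactly optimal even against tests that are told the $s+1$ possible tuples. A single hard unmatched pair thus limits the exponent, however many matches may be omitted. Part (ii) shows that the obstruction needs neither large alphabets nor disjoint supports. For $s=1$, it shows that no fixed-length test attains more than half of $E_{\rm seq}$ at all tuples. This answers, in the worst-case sense, the question in [4] of whether the benefit of sequentiality is general.

One might hope to remove the shift by two by using the matching constraint, which the ranking test ignores. This is impossible.

**Theorem 4.** For every $\eta\in(0,1]$, there is $s_0=s_0(\eta,\alpha,\beta)$ such that $G_{s-2+\eta}$ is not a fixed-length guarantee whenever $s\ge s_0$. This holds for all $M_1\ge M_2\ge K$.

Section VI-C contains the proof. It constructs observations from which a test can tell that one apparent match is false, but cannot tell which one.

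### B. Sequential Tests

**Theorem 5.** For every $L\le K$, the divergence $G_\infty$ is a sequential guarantee, attained by a test that does not use $K$. If $K<M_2$, every sequential guarantee satisfies $d(P,Q)\le G_\infty(P,Q)$ for all $P\ne Q$.

Section VI-D contains the proof. The test is [4, Algorithm 2] with $L$ in place of $K$ and, as in [3], a vanishing threshold. The converse shows that omitting matches does not improve the sequential guarantee. Hence $G_\infty$ is the right benchmark at every $L$.

Let $d_s^*(P,Q)$ be the supremum of $d(P,Q)$ over fixed-length guarantees. For $s\ge 3$ and $K<M_2$, Theorems 1 and 3 give $G_{s-2}\le d_s^*\le G_s$. Applying (5) to both sides proves the following.

**Corollary 1.** Fix distinct $P,Q$ with full support. As $s\to\infty$, uniformly over $M_1\ge M_2>K\ge s$,
$$d_s^*(P,Q)=G_\infty(P,Q)-\frac{\alpha\beta}{2(\alpha+\beta)\,s}\,\mathrm{Var}_{V^*}\Big(\log\frac PQ\Big)+o\Big(\frac1s\Big).$$
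The guarantee $G_{s-2}$ of the ranking test has the same expansion.

The second term is the benefit of sequentiality. Unlimited computation and knowledge of $K$ affect only the remainder.

## V. Proofs for the Ranking Test

### A. Proof of Lemma 1 (Exponent Functions)

By (1), $G_\rho$ is a minimum of nondecreasing affine functions of $\rho$. Taking $\Omega=\Psi$ gives $G_\rho\le G_\infty$.

(a) Passing all distributions through one channel cannot increase $C$ or $J$, so $G_\rho$ and $G_\infty$ are divergences. Let $T=\mathrm{TV}(\Omega,\Psi)$. Pinsker's inequality, the triangle inequality and $\alpha a^2+\beta b^2\ge\gamma(a+b)^2$ give
$$J(\Omega,\Psi)\ge2\gamma T^2,\qquad C(\Omega,\Psi|P,Q)\ge2\gamma\big(\mathrm{TV}(P,Q)-T\big)_+^2.\tag{9}$$
Substituting in (1) and minimizing over $T$ proves (3).

(b) Put $A(V)=\sum_xP(x)^{\frac1{1+\rho}}V(x)^{\frac\rho{1+\rho}}$, and define $B(V)$ likewise with $Q$. We have
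$$\min_\Omega\{D(\Omega\|P)+\rho D(\Omega\|V)\}=-(1+\rho)\log A(V).$$
The definition of $J$ and the weighted AM–GM inequality therefore give
$$e^{-\frac{G_\rho}{\nu(1+\rho)}}=\max_VA(V)^wB(V)^{1-w}=\max_V\inf_u\big\{we^{(1-w)u}A(V)+(1-w)e^{-wu}B(V)\big\}.$$
The expression in braces is continuous, concave in $V$ and convex in $u$, and $V$ ranges over a compact convex set. Sion's minimax theorem [11] allows us to exchange the maximum and the infimum. By Hölder's inequality, the maximum over $V$ is $Z_\rho(u)^{1/(1+\rho)}$, which proves the formula.

If $|\log(P/Q)|\le b$, the inner minimizer $u=\log(B(V)/A(V))$ always satisfies $|u|\le b/(1+\rho)$. The same argument then applies with $u$ restricted to this compact interval.

(c) Let $V=w\Omega+(1-w)\Psi$. Since $\alpha(\Omega-V)=-\beta(\Psi-V)=\gamma(\Omega-\Psi)$, expanding the logarithms gives
$$C(\Omega,\Psi|P,Q)+\rho J=G_\infty+(1+\rho)J+\nu D(V\|V^*)-\gamma\langle\Omega-\Psi,\ell\rangle,\tag{10}$$
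where $J=J(\Omega,\Psi)$. We have $\langle\Omega-\Psi,\ell\rangle\le\Delta T$ and
$$\gamma\Delta T-2\gamma(1+\rho)T^2\le\frac{\gamma\Delta^2}{8(1+\rho)}.$$
Together with (9), these prove the inequality in (5).

At a minimizer of (1), the left side of (10) is at most $G_\infty$, so $(1+\rho)J+\nu D(V\|V^*)\le\gamma\Delta T$. Put $t=\Delta/(2(1+\rho))$. Using (9), Pinsker's inequality and $\gamma/\nu\le1/4$, we obtain
$$T\le t,\qquad J\le2\gamma t^2,\qquad\mathrm{TV}(V,V^*)\le\frac{\Delta}{8\sqrt{1+\rho}}.\tag{11}$$
Thus $\Omega,\Psi\to V^*$ as $\rho\to\infty$.

Let $z^2=\sum_x(\Omega(x)-\Psi(x))^2/V^*(x)$ with $z\ge0$. Taylor's theorem gives $J=(\gamma/2+o(1))z^2$, and the Cauchy–Schwarz inequality gives $\langle\Omega-\Psi,\ell\rangle\le\sigma z$. Minimizing over $z$ in (10) yields
$$G_\rho\ge G_\infty-\frac{\gamma\sigma^2/2+o(1)}{1+\rho}.$$
For the reverse inequality, substitute $\Omega=V^*+(1-w)h$ and $\Psi=V^*-wh$ in (10), where $h=V^*\cdot(\ell-\mathsf E_{V^*}\ell)/(1+\rho)$. These are distributions for large $\rho$. ∎

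### B. Proof of Theorem 1 (Discrete Observed Sequences)

#### 1) Lower Bound on the Exponent

There are at most $\Gamma_N=((\xi_N+1)(\chi_N+1))^{|\mathcal X|}$ pairs of types. Sequences generated from $(P,Q)$ have types $(\Omega,\Psi)$ with probability at most $e^{-NC(\Omega,\Psi|P,Q)}$ [12, Chapter 2]. When $P=Q$, we have $C\ge J$. Hence every matched pair satisfies
$$\mathbb P\{S_{ij}\ge\lambda\}\le\Gamma_Ne^{-N\lambda}.\tag{12}$$

Fix $(i,j)\notin\mathcal A$ and types $(\Omega,\Psi)$. Put $\lambda=J(\Omega,\Psi)$ and $r=(s-m_{ij})_+$. Let $\mathcal E$ be the event that $(i,j)$ has these types and is reported. On $\mathcal E$, at most $L-1$ matched pairs are reported, so at least $s$ matched pairs have scores at least $\lambda$. Distinct matched pairs are independent, so (12) and a union bound give
$$\mathbb P(\mathcal E)\le(K\Gamma_N)^se^{-Ns\lambda}.$$
At least $r$ of these pairs contain neither $X_i$ nor $Y_j$. Matched pairs of this kind are independent of $(X_i,Y_j)$, so we also have
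$$\mathbb P(\mathcal E)\le e^{-NC(\Omega,\Psi|P_i,Q_j)}(K\Gamma_N)^re^{-Nr\lambda}.$$
Summing over types and unmatched pairs gives
$$\mathbb P\{\hat{\mathcal A}\not\subseteq\mathcal A\}\le\Gamma_N(K\Gamma_N)^s\sum_{(i,j)\notin\mathcal A}e^{-NH_{ij}},\tag{13}$$
where
$$H_{ij}=\min_{\Omega,\Psi}\max\big\{C(\Omega,\Psi|P_i,Q_j)+(s-m_{ij})_+J(\Omega,\Psi),\ sJ(\Omega,\Psi)\big\}.$$
The maximum is at least its first entry, and it is also at least $(C+sJ)/2$. This proves the first inequality in (6). Positivity follows from (3).

#### 2) Upper Bound on the Exponent

Since $p\le1/2$, we have $q\le1/4$ and $s\ge17$. Fix $(i,j)\notin\mathcal A$ and write $(P,Q)=(P_i,Q_j)$. Put $\rho=s-m_{ij}$, so that $1+\rho\ge q^{-2}$. Let $(\Omega,\Psi)$ minimize (1), and let $\lambda=J(\Omega,\Psi)$. By (11),
$$\lambda\le2\gamma t^2,\qquad t\le q^2\Delta/2\le q\Delta/8,\qquad\mathrm{TV}(V,V^*)\le q\Delta/8 .$$
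We assign a target distribution to each sequence so that $s$ matched pairs score strictly above $\lambda$. The targets of $X_i$ and $Y_j$ are $\Omega$ and $\Psi$.

*Adjacent matches.* Both $V^*$ and $Q$ are at least $p$ entrywise, so $|\log(V^*/Q)|\le\mathrm{TV}(V^*,Q)/p$. The range of $\log(V^*/Q)$ has length $w\Delta$, so $\mathrm{TV}(V^*,Q)\ge q\Delta/2$. Since $\mathrm{TV}(\Psi,V)\le t$ and $\Delta>0$,
$$\mathrm{TV}(\Psi,Q)\ge\frac{q\Delta}2-\frac{q\Delta}8-\frac{q\Delta}8>t.$$
By (9), $J(Q,\Psi)>\lambda$. The symmetric argument gives $J(\Omega,P)>\lambda$. Give the partners of $X_i$ and $Y_j$, where they exist, their generating distributions as targets. Then $m_{ij}$ matched pairs score above $\lambda$ at no further cost.

*Other matches.* Choose $\rho$ of the remaining $K-m_{ij}$ matched pairs. For such a pair with common distribution $R$, fix symbols $a\ne b$ and consider
$$\Omega'=R+(1-w)z(\delta_a-\delta_b),\qquad\Psi'=R-wz(\delta_a-\delta_b),\qquad0\le z\le p.$$
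Their weighted average is $R$, so $C(\Omega',\Psi'|R,R)=J(\Omega',\Psi')$. This value varies continuously from $0$ to at least $2\gamma p^2$. Since $\Delta\le2\log(1/p)<2/p$, we have $t<q^2/p<p$, and therefore $\lambda<2\gamma p^2$. For each small $\eta>0$, we can thus choose targets whose score and cost both equal $\lambda+\eta$.

All remaining sequences have their generating distributions as targets. The total cost is $G_\rho(P,Q)+\rho\eta$.

Whenever all types are close enough to their targets, at most $K-s=L-1$ matched pairs have scores at most $S_{ij}$, so the test errs. The lower bound on the probability of a type class [12, Chapter 2] gives $E(\Phi_L|\Pi)\le G_\rho(P,Q)+\rho\eta$. Letting $\eta\downarrow0$ and minimizing over $(i,j)$ proves (7). ∎

### C. Proof of Theorem 2 (Continuous Observed Sequences)

The quantizer has $O(\sqrt N\log N)$ cells, so $\Gamma_N=e^{o(N)}$. The derivation of (13) did not require unmatched distributions to differ. It therefore applies to the quantized distributions with the original set $\mathcal A$. It remains to show that, for $\rho>0$,
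$$\liminf_{k\to\infty}G_\rho(P^{(k)},Q^{(k)})\ge G_\rho(P,Q),\tag{14}$$
where the superscript denotes quantization at level $k$.

Take densities with respect to $\mu=(P+Q)/2$. They are bounded by $2$. The partitions are nested and generate the Borel sets, so the cell averages of these densities converge $\mu$-almost everywhere to the densities, by martingale convergence.

The summand in (4) is continuous and homogeneous of degree one in $(P(x),Q(x))$. Bounded convergence therefore gives $Z_\rho^{(k)}(u)\to Z_\rho(u)$ for every $u$. Applying Lemma 1(b) at a fixed $u$ and then taking the supremum proves (14).

The summand is also concave. By Jensen's inequality, no finite quantization increases $G_\rho$. Applying (3) to a two-cell partition that preserves total variation proves (3) on $\mathbb R$. ∎

## VI. Proofs for Arbitrary Tests

### A. A Change of Measure

For an arbitrary tuple $\Pi_*=(\Omega^{M_1},\Psi^{M_2})$, write
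$$\mathbf D(\Pi_*\|\Pi)=\alpha\sum_iD(\Omega_i\|P_i)+\beta\sum_jD(\Psi_j\|Q_j).$$

**Lemma 2.** Suppose the match sets $\mathcal A_1,\dots,\mathcal A_n$ of $\Pi_1,\dots,\Pi_n$ have fewer than $L$ pairs in common, and $\mathbf D(\Pi_*\|\Pi_k)\le c<\infty$ for all $k$. If a test satisfies $\mathsf E_{\Pi_*}[\tau]\le N$ for all large $N$, then $\min_kE(\Phi|\Pi_k)\le c$.

*Proof.* Fix $\delta>0$ and put $N'=\lfloor(1+\delta)N\rfloor$. Markov's inequality gives $\mathbb P_{\Pi_*}\{\tau\le N'\}\ge\delta/(1+\delta)$. No output is contained in every $\mathcal A_k$. Hence, for some $k$ and infinitely many $N$, the event
$$\mathcal B=\{\tau\le N',\ \hat{\mathcal A}\not\subseteq\mathcal A_k\}$$
has probability at least $c_0=\delta/(n(1+\delta))$ under $\Pi_*$.

This event depends only on the data up to time $N'$ and on the randomization of the test. By the law of large numbers, the log-likelihood ratio of $\Pi_*$ to $\Pi_k$ for these data is at most $N'(c+\delta)$ with $\Pi_*$-probability tending to one. Along the same subsequence,
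$$\mathbb P_{\Pi_k}(\mathcal B)\ge(c_0-o(1))e^{-N'(c+\delta)}.$$
Thus $\min_kE(\Phi|\Pi_k)\le(1+\delta)(c+\delta)$. Let $\delta\downarrow0$. ∎

In the constructions below, *padding* means adding $L-1$ matched pairs and then filling both databases with unmatched sequences. Each added pair or unmatched sequence is generated by a point mass on a new symbol of its own. The padding is the same in all tuples, including $\Pi_*$, so it contributes nothing to $\mathbf D$.

We also use two consequences of data processing. A divergence is unchanged when a pair is relabeled inside a larger alphabet. It is largest on singular pairs, since a channel can map a singular pair to any pair.

### B. Proof of Theorem 3 (Fixed-Length Converse)

(i) Let $(\Omega,\Psi)$ attain $G_s(P,Q)$, and put $V=w\Omega+(1-w)\Psi$. Take $s+1$ disjoint copies of the alphabet, called blocks. For $j\in[s+1]$, both $X_j$ and $Y_j$ take values in block $j$.

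- Under $\Pi_k$, the pair $(X_k,Y_k)$ has distributions $(P,Q)$. Each of the other $s$ pairs has distributions $(V,V)$.
- Under $\Pi_*$, all $s+1$ pairs have distributions $(\Omega,\Psi)$.

Pad these tuples, which is possible because $s+L=K+1\le M_2$. Each $\Pi_k$ has $K$ matches, and only the $L-1$ padding matches are common to all of them. Moreover,
$$\mathbf D(\Pi_*\|\Pi_k)=C(\Omega,\Psi|P,Q)+sJ(\Omega,\Psi)=G_s(P,Q).$$
Lemma 2 gives the upper bound for every fixed-length test.

For the ranking test, apply (13) under $\Pi_k$. Since $m_{kk}=0$, we have $H_{kk}=G_s(P,Q)$. Every other unmatched pair is singular. For such a pair, a finite value of $C$ forces $J=J_{\max}$, so
$$H_{ij}\ge sJ_{\max}\ge sJ(P,Q)\ge G_s(P,Q).$$
The ranking test therefore attains the bound.

Finally, $\min_{(i,j)\notin\mathcal A_k}d(P_i,Q_j)=d(P,Q)$ for every divergence $d$ and every $k$. This proves the statement about guarantees.

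(ii) Choose an open interval $I\subset(0,1)$ around $1/2$ such that
$$D(\mathrm{Bern}(a)\|\mathrm{Bern}(b))\le2(1+\eta)(a-b)^2\quad\text{for }a,b\in I.$$
Repeat the construction in (i), replacing blocks and padding symbols by distinct Bernoulli parameters in $I$. Let $v_j$ be the parameter for block $j$.

- Under $\Pi_k$, pair $k$ has parameters $(v_k+(1-w)\delta,\ v_k-w\delta)$, and each pair $j\ne k$ has parameters $(v_j,v_j)$.
- Under $\Pi_*$, pair $j$ has parameters $\big(v_j+\frac{(1-w)\delta}{s+1},\ v_j-\frac{w\delta}{s+1}\big)$.

Take $\delta>0$ so small that all parameters lie in $I$ and that, under $\Pi_k$, every unmatched pair other than $(k,k)$ has total variation at least $2\delta$. Since $\alpha(1-w)^2+\beta w^2=\gamma$,
$$\mathbf D(\Pi_*\|\Pi_k)\le2(1+\eta)\gamma\delta^2\,\frac{s^2+s}{(s+1)^2}=(1+\eta)\frac{2\gamma s\delta^2}{s+1}.$$
On the other hand, (3) and (6) give $E(\Phi_L|\Pi_k)\ge2\gamma s\delta^2/(s+1)$ for every $k$. Letting $\rho\to\infty$ in (3) gives $E_{\rm seq}(\Pi_k)\ge2\gamma\delta^2$. The claim now follows from Lemma 2. ∎

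### C. Proof of Theorem 4 (Necessity of the Shift by Two)

Let $s\ge3$, $\rho=s-2+\eta$ and $\varepsilon=s^{-3}$. Put $P=\mathrm{Bern}(1/3)$, $Q=\mathrm{Bern}(2/3)$ and $g(r)=G_r(P,Q)$. Let $(\Omega,\Psi)$ attain $g(s-2)$, and put $V=w\Omega+(1-w)\Psi$.

Take two symbols $a,b$ and $s-1$ disjoint binary blocks. A superscript $[k]$ denotes the copy of a binary distribution on block $k$. Define
$$R_k=(1-\varepsilon)\delta_a+\varepsilon P^{[k]},\qquad W_k=(1-\varepsilon)\delta_b+\varepsilon Q^{[k]}.$$
Index $s$ sequences of each database by $0,\dots,s-1$. For $k\in[s-1]$, the tuple $\Pi_k$ generates

- $X_k$ and $Y_0$ from $R_k$;
- $X_0$ and $Y_k$ from $W_k$;
- $X_j$ and $Y_j$ from $V^{[j]}$, for $j\in[s-1]\setminus\{k\}$.

After padding, each tuple has $K$ matches. Since $s-1\ge2$, only the $L-1$ padding matches are common to all tuples.

Under $\Pi_k$, the only nonsingular unmatched pairs are $(k,k)$ and $(0,0)$, with distributions $(R_k,W_k)$ and $(W_k,R_k)$. Exchanging $a$ with $b$ and exchanging the two symbols of block $k$ maps one pair to the other. If $G_\rho$ were a guarantee, some fixed-length test would therefore satisfy
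$$\min_kE(\Phi|\Pi_k)\ge G_\rho(R_1,W_1).\tag{15}$$

Under $\Pi_*$, generate $X_0$ from $\delta_b$, $Y_0$ from $\delta_a$, and $(X_j,Y_j)$ from $(\Omega^{[j]},\Psi^{[j]})$ for every $j\in[s-1]$. The contributions to $\mathbf D(\Pi_*\|\Pi_k)$ are:

- $-\nu\log(1-\varepsilon)$ from index $0$;
- $C(\Omega,\Psi|P,Q)-\nu\log\varepsilon$ from index $k$;
- $J(\Omega,\Psi)$ from each of the other $s-2$ indices.

Lemma 2 gives
$$\min_kE(\Phi|\Pi_k)\le g(s-2)-\nu\log\varepsilon-\nu\log(1-\varepsilon).\tag{16}$$

We now bound the right side of (15) from below. By Lemma 1(b), an optimal $u$ for $(P,Q)$ at order $\rho$ satisfies $|u|\le(\log2)/(1+\rho)$. Evaluate (4) for $(R_1,W_1)$ at this $u$. Block 1 contributes $\varepsilon e^{-g(\rho)/\nu}$. The symbols $a,b$ together contribute at most $4\bar w^{1+\rho}$, where $\bar w=\max\{w,1-w\}<1$. By (2), $e^{-g(\rho)/\nu}\ge\sum_xP(x)^wQ(x)^{1-w}\ge2/3$. Hence
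$$G_\rho(R_1,W_1)\ge g(\rho)-\nu\log\varepsilon-6\nu\bar w^{1+\rho}/\varepsilon.\tag{17}$$

Together, (15)–(17) imply $g(\rho)-g(s-2)=O(s^{-3})$. However, concavity and (5) give
$$g(\rho)-g(s-2)\ge\eta\,\frac{g(2\rho)-g(\rho)}{\rho}=\frac{\eta\gamma\sigma^2/4+o(1)}{s^2},$$
where $\sigma^2>0$ is the variance for the fixed pair $(P,Q)$. This is a contradiction once $s$ exceeds a constant depending only on $(\eta,\alpha,\beta)$. ∎

### D. Proof of Theorem 5 (Sequential Tests)

#### 1) Achievability

Stop at the first $n\ge N-1$ at which at least $L$ scores are at most $n^{-1/2}$, and report the $L$ smallest. Applying (12) to $L$ fixed matched pairs gives
$$\mathsf E[\tau]\le N-1+\sum_{n\ge N-1}L\,\Gamma_ne^{-\sqrt n}.$$
The series converges and does not depend on the tuple. Thus $\mathsf E[\tau]\le N$ for large $N$, uniformly over all tuples with at least $L$ matches.

An error requires some unmatched pair to have score at most $n^{-1/2}$ at some time $n\ge N-1$. Its probability is at most
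$$\sum_{n\ge N-1}\sum_{(i,j)\notin\mathcal A}\Gamma_n\exp\Big(-n\min_{J(\Omega,\Psi)\le n^{-1/2}}C(\Omega,\Psi|P_i,Q_j)\Big).$$
By compactness, continuity of $J$ and lower semicontinuity of $C$, the minimum tends to $G_\infty(P_i,Q_j)$. The exponent is therefore at least $E_{\rm seq}(\Pi)$.

#### 2) Converse

We may assume $G_\infty(P,Q)<\infty$. Use the construction in the proof of Theorem 3(i) with $\Omega=\Psi=V=V^*$. Then $\mathbf D(\Pi_*\|\Pi_k)=G_\infty(P,Q)$ for every $k$.

The tuple $\Pi_*$ now has $K+1$ matches, so the stopping time constraint does not apply to it directly. Replace the distribution of $Y_1$ by the mixture of the copies of $V^*$ on blocks 1 and 2, with weights $1-\delta$ and $\delta$. For $\delta\in(0,1)$, the resulting tuple has exactly $K$ matches, and it tends to $\Pi_*$ as $\delta\downarrow0$.

Each $\mathbb P\{\tau>n\}$ is continuous in the tuple, because it involves finitely many observations. Fatou's lemma applied to $\mathsf E[\tau]=\sum_{n\ge0}\mathbb P\{\tau>n\}$ gives $\mathsf E_{\Pi_*}[\tau]\le N$ for all large $N$. Lemma 2 then yields $d(P,Q)\le G_\infty(P,Q)$. ∎

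## VII. Conclusion

The reliability of a sorted list of pairwise scores is described by Gallager's function, with the number of omitted matches setting the list size. In terms of guarantees, the three losses identified in [4] come from the last few matches. The benefit of sequentiality decays as $\gamma\sigma^2/(2s)$, and the costs of low complexity and of an unknown number of matches decay faster.

Three questions remain open. First, Theorem 4 shows that the shift by two cannot be reduced uniformly, but we have not located $d_s^*(P,Q)$ within $[G_{s-2},G_s]$ for each individual pair. Second, the converses in Theorems 3 and 5 need an unmatched sequence in each database, and the best guarantees for $K=M_2$ are undetermined. Third, our exponents keep the database sizes fixed as $N\to\infty$, and it would be useful to know how many matches should be omitted when the databases grow with $N$.

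## References

[1] J. Unnikrishnan, "Asymptotically optimal matching of multiple sequences to source distributions and training sequences," *IEEE Trans. Inf. Theory*, 2015; arXiv:1412.2543.

[2] L. Zhou, Q. Wang, J. Wang, L. Bai, and A. O. Hero, "Large and small deviations for statistical sequence matching," *IEEE Trans. Inf. Theory*, 2024; arXiv:2407.02816.

[3] L. Zhou, Q. Wang, Y. Wei, and J. Wang, "Large deviations for sequential tests of statistical sequence matching," arXiv:2506.03976, 2025.

[4] L. Zhou, "Exponentially consistent low complexity tests for statistical sequence matching," arXiv:2608.10455, 2026.

[5] M. Gutman, "Asymptotically optimal classification for multiple tests with empirically observed statistics," *IEEE Trans. Inf. Theory*, vol. 35, no. 2, 1989.

[6] C.-Y. Hsu, C.-F. Li, and I-H. Wang, "On universal sequential classification from sequentially observed empirical statistics," in *Proc. IEEE Inf. Theory Workshop*, 2022.

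[7] C.-F. Li and I-H. Wang, "A unified study on sequentiality in universal classification with empirically observed statistics," arXiv:2401.16213, 2024.

[8] Y. Song and G. Fellouris, "Sequential multiple testing with generalized error control: An asymptotic optimality theory," *Ann. Statist.*, vol. 47, no. 3, 2019.

[9] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[10] N. Merhav, "List decoding – random coding exponents and expurgated exponents," *IEEE Trans. Inf. Theory*, 2014; arXiv:1311.7298.

[11] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, no. 1, 1958.

[12] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press, 2011.
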